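# Cache Content Placement with Switching Cost: A Short Proof of the Regret Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a wireless cache that learns the popularity of files from the requests it serves, and pays for every file it loads. Blasco and Gündüz modelled this as a combinatorial multi-armed bandit problem with switching cost. They showed that their CUCBSC algorithm has regret $O(\sqrt t)$, uniformly over time, even when it relies on a randomised approximate solver. We give a proof of about one page, whose only external ingredient is Hoeffding's inequality. Each block of periods is given a single price that covers both lost reward and switching, so that one count controls the whole regret. The resulting bound is never larger than the original one, and it needs no upper limit on the block-length parameter. The same argument gives the logarithmic bound for blocks of constant length.

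## I. Introduction

Storing popular content close to wireless users relieves the cellular network. The controller of such a cache, however, rarely knows which files are popular. It sees requests only for the files it holds, and every change of content consumes backhaul bandwidth. It must therefore explore without changing the cache too often.

Blasco and Gündüz [1] addressed this with the *combinatorial upper confidence bound algorithm with switching cost* (CUCBSC), which keeps the cache fixed during blocks of periods. Their main result [1, Theorem 1] is an explicit $O(\sqrt t)$ regret bound when the block starting in period $n$ has length $\lceil\gamma\sqrt n\rceil$.

Their proof first bounds the number of *periods* with a poor cache content, using a system of auxiliary counters. It then recovers the number of poor *blocks* by differencing and summation by parts. The resulting sums are estimated through a monotonicity property of the schedule, which reduces to a quartic inequality, and through an induction, which imposes an upper limit on $\gamma$.

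In this paper we work with blocks from the start. Our contributions are the following:

- We prove [1, Theorem 1] without the auxiliary counters, the summation by parts, the monotonicity property or that induction. The two parts of the regret are bounded together.
- We obtain a slightly stronger statement, in which the upper limit on $\gamma$ and one logarithmic term disappear.
- We deduce [1, Theorem 2] in a few more lines, correcting a misprint in its statement.

Section II discusses earlier work, and Section III recalls the model. Section IV presents the algorithm and the bounds, and Section V concludes. The proofs are in Appendix A, and Appendix B compares the constants with those of [1].

## II. Related Work

Cache placement under unknown popularity is treated as a multi-armed bandit (MAB) problem in [2], and the loading cost is included in [1]. The model, algorithm and theorems studied here come from [1]. So do the separate treatment of switches between good contents and the fact that at most $\sqrt t$ blocks start by period $t$. We know of no other proof of these theorems.

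The optimism argument is due to Auer, Cesa-Bianchi and Fischer [3]. We use the combinatorial form of Chen, Wang and Yuan [4], together with their way of cancelling solver failures against the benchmark. Counting directly the plays of rarely observed arms is also standard; see, for example, [5]. Komiyama, Sato and Nakagawa [6] show that locking the chosen arm during blocks costs an additive term of the order of the longest block. Delayed feedback has a similar effect [7].

Block schemes for switching costs go back to Agrawal, Hegde and Teneketzis [8]. The closest precedent for our accounting is the work of Rouyer, Seldin and Cesa-Bianchi [9]. For a different algorithm, with single arms and no solver, they charge each switch to the two adjacent blocks and add this charge to the sampling loss. Combinatorial problems with infrequent changes of action are also studied in [10] and [11], for other algorithms.

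We introduce no new probabilistic tool. The simplification comes from combining these ideas so that a single count suffices.

## III. System Model

There are $F$ files and a cache of capacity $M$. File $f$ has size $0<S_f\le M$. A *content* is a set $\mathcal M$ of files of total size at most $M$. The content in period $t$ is $\mathcal M^t$, and $\mathcal M^0=\emptyset$.

In each period, file $f$ has a normalised demand in $[0,1]$ with unknown mean $\theta_f$. The demand vectors are independent and identically distributed (iid) over time. The controller chooses the content first, and then observes the demands of the cached files only. With $\Theta=(\theta_1,\dots,\theta_F)$ and $U$ the maximum number of users, the expected reward of $\mathcal M$ and the cost of moving to it from $\mathcal M'$ are

$$
r_\Theta(\mathcal M)=U\sum_{f\in\mathcal M}S_f\theta_f,
\qquad
c(\mathcal M,\mathcal M')=\sum_{f\in\mathcal M\setminus\mathcal M'}S_f .
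$$

Let $r_{opt}=\max_{\mathcal M}r_\Theta(\mathcal M)$. The controller has an *$(\alpha,\beta)$-solver*, where $\alpha,\beta\in[0,1]$. Given a non-negative vector $\Theta'$, the solver uses fresh randomness to return a content. With probability at least $\beta$ it *succeeds*, meaning that this content has $r_{\Theta'}$-value at least $\alpha\max_{\mathcal M}r_{\Theta'}(\mathcal M)$.

## IV. Learning the Cache Content in Blocks: Regret Bounds

### A. Regret with switching cost

For a weight $w\ge0$, the regret is $R(t)=R_{Sa}(t)+wR_{Sw}(t)$. Its sampling and switching parts are

$$
R_{Sa}(t)=t\alpha\beta r_{opt}-\mathbb E\sum_{i=1}^t r_\Theta(\mathcal M^i),
\qquad
R_{Sw}(t)=\mathbb E\sum_{i=1}^t c(\mathcal M^i,\mathcal M^{i-1})-M .
$$

### B. The CUCBSC algorithm

Fix positive integers $\Delta(1),\Delta(2),\dots$, and set $n_1=F+1$ and $n_{j+1}=n_j+\Delta(j)$. *Block* $j$ consists of periods $n_j,\dots,n_{j+1}-1$. At any moment, $T_f$ is the number of demands observed for file $f$, and $\hat\theta_f$ is their average. Logarithms are natural.

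> **Algorithm 1 (CUCBSC [1]).**
>
> 1. During periods $1,\dots,F$, cache every file at least once.
> 2. At the start of block $j$, set $\tilde\theta_f=\hat\theta_f+\epsilon_f$ for every $f$, where $\epsilon_f=\sqrt{3\log n_j/(2T_f)}$.
> 3. Run the solver on $\tilde\Theta=(\tilde\theta_1,\dots,\tilde\theta_F)$, and keep its output $\mathcal M_j$ throughout block $j$.

### C. Regret bounds for CUCBSC

We use the parameters of [1]. A content is *bad* if $r_\Theta(\mathcal M)<\alpha r_{opt}$, and *good* otherwise. The set $\mathcal B$ of bad contents is assumed non-empty, so that the following quantities are defined.

- $\Delta_u$ and $\Delta_l$ are the largest and smallest values of $\alpha r_{opt}-r_\Theta(\mathcal M)$ over $\mathcal B$. Thus $0<\Delta_l\le\Delta_u\le\alpha r_{opt}$.
- $M_u$ is the largest cost of a switch, and $M_l$ is the largest cost of a switch between good contents.
- $g$ is an increasing linear function such that $|r_\Theta(\mathcal M)-r_{\Theta'}(\mathcal M)|\le g(\Lambda)$ whenever $\max_f|\theta_f-\theta_f'|\le\Lambda$. An example is $g(\Lambda)=UM\Lambda$. Only the coordinates in $\mathcal M$ affect the reward, so the maximum may be restricted to $f\in\mathcal M$.

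We abbreviate

$$
\delta=g^{-1}(\Delta_l),\qquad l_t=\frac{6\log t}{\delta^2},\qquad D=M_u-M_l,
$$

$$
A=\Delta_u+2wD,\qquad \overline M=M_l+2(1-\beta)D .
$$

Fix $t>F$, and let $b$ be the number of blocks that start by period $t$. For $j\le b$, define

$$
p_j=\Delta_u\,\Delta(j)+2wD,
\qquad
q_j=\max\big\{0,\;P\{\mathcal M_j\in\mathcal B\}-(1-\beta)\big\}.
$$

The *price* $p_j$ covers the reward lost in a bad block and the extra cost of entering and leaving it. The number $q_j$ is the probability of a bad block beyond the allowance for solver failure. Our first inequality is

$$
R(t)\le F(\Delta_u+wM_u)+w\overline M(b-1)+\sum_{j=1}^b p_jq_j. \tag{1}
$$

Next, let $J_f$ be the random set of *early blocks* of file $f$. A block $j\le b$ belongs to $J_f$ if $f\in\mathcal M_j$ and the previous blocks that cached $f$ have total length at most $l_t-1$. Our second inequality says that other blocks are rarely bad unless the solver fails:

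$$
q_j\le\frac{2F}{n_j^2}+\sum_{f=1}^F P\{j\in J_f\}. \tag{2}
$$

Both inequalities hold for every schedule. It remains to add up the prices over $J_f$. Apart from the last one, its blocks fill at most $l_t-1$ periods, at a price of at most $A$ per period. The last block is paid for separately. This gives the main theorem.

**Theorem 1.** *Let $\Delta(j)=\lceil\gamma\sqrt{n_j}\rceil$ with $\gamma\ge2+1/\sqrt{F+1}$. For every $t\ge1$, CUCBSC satisfies*

$$
R(t)\le F(\Delta_u+wM_u)+w\overline M(\sqrt t-1)+A(Fl_t+2)+\gamma\Delta_u\big(F\sqrt t+4\sqrt F\big). \tag{3}
$$

In our notation, the bound of [1, Theorem 1] is

$$
R(t)\le FAl_t+w\gamma FD\log t+\big(w\overline M+\gamma F\Delta_u\big)\sqrt t+\Big(\frac{\pi^2}{3}+4.12\gamma+1\Big)F\Delta_u+wC, \tag{4}
$$

under the further assumption $\gamma\le(F^2+F-1)/\sqrt{F+1}$. Appendix B recalls the constant $C$ and checks that (3) implies (4) for every $t\ge1$.

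**Theorem 2.** *Suppose that $\alpha=\beta=1$, the optimal content is unique, and $\Delta(j)=L$ for all $j$. For every $t\ge1$, CUCBSC satisfies*

$$
R(t)\le Fl_t\Big(\Delta_u+\frac{2wM_u}{L}\Big)+F\Delta_u\Big(\frac{\pi^2}{3L}+L\Big)+\frac{2wFM_u}{L}\Big(\frac{\pi^2}{3L}+\frac{3L}{2}-1\Big). \tag{5}
$$

This implies [1, Theorem 2] once the term printed there as $\frac{3}{2L}$ is read as $\frac{3L}{2}$. Appendix B shows that a correction is necessary.

The proof of Theorem 1 does not use linearity of the reward. It applies to any non-negative reward that is non-decreasing in $\Theta$, depends only on the cached files, and obeys the bound given by $g$.

## V. Conclusions

We have derived both regret bounds for CUCBSC from two inequalities that hold for any block schedule. The proof also explains the form of the main bound. Switching raises the price of a period of exploration from $\Delta_u$ to $\Delta_u+2wD$, and it adds $w\overline M$ per block. Keeping the cache fixed within blocks costs one further block per file.

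## Appendix A: Proofs of Theorems 1 and 2

We use one external result.

**Hoeffding's inequality [12].** *If $\bar X$ is the average of $s$ iid random variables in $[0,1]$ with mean $\theta$, then $P\{|\bar X-\theta|\ge\epsilon\}\le2e^{-2s\epsilon^2}$ for all $\epsilon\ge0$.*

### A. The price of a block: proof of (1)

Write $\mathbb I$ for an indicator. The definitions and $\Delta_u\le\alpha r_{opt}$ give, for all contents,

$$
\alpha\beta r_{opt}-r_\Theta(\mathcal M)\le\Delta_u\big(\mathbb I\{\mathcal M\in\mathcal B\}-(1-\beta)\big), \tag{6}
$$

$$
c(\mathcal M,\mathcal M')\le M_l+D\big(\mathbb I\{\mathcal M\in\mathcal B\}+\mathbb I\{\mathcal M'\in\mathcal B\}\big). \tag{7}
$$

Each of the first $F$ periods adds at most $\Delta_u$ to $R_{Sa}$. The first loading costs at most $M$, which cancels the term $-M$ in $R_{Sw}$. The switches in periods $2,\dots,F+1$ cost at most $M_u$ each. Together these contribute at most $F(\Delta_u+wM_u)$. The right-hand sides of (3) and (5) are at least this large, so both theorems hold for $t\le F$. From now on, $t>F$.

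By (6), block $j$ adds at most $\Delta_u\Delta(j)q_j$ to $R_{Sa}(t)$. Since $q_j\ge0$, this remains true if the block is cut short at $t$. By (7), for $2\le j\le b$ the switch into block $j$ has expected cost at most $\overline M+D(q_{j-1}+q_j)$. Summing gives (1).

### B. The probability of a bad block: proof of (2)

The decision to cache $f$ in a period is made before that period's demand is drawn. Hence the successive observations of $f$ form an iid sequence, which we extend by independent copies if it terminates.

At the start of block $j$ we have $1\le T_f<n_j$. For each file and each fixed $s<n_j$, apply Hoeffding's inequality to the first $s$ observations with $\epsilon=\sqrt{3\log n_j/(2s)}$. Each deviation has probability at most $2n_j^{-3}$. So, except with probability at most $2F/n_j^2$,

$$
\theta_f\le\tilde\theta_f\le\theta_f+2\epsilon_f\qquad\text{for all }f. \tag{8}
$$

Suppose that (8) holds, the solver succeeds, and $j$ lies in no $J_f$. Counting its observation in the first $F$ periods, every $f\in\mathcal M_j$ then has $T_f>l_t$, and hence $2\epsilon_f<\delta$. Therefore

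$$
r_\Theta(\mathcal M_j)+\Delta_l\;>\;r_{\tilde\Theta}(\mathcal M_j)\;\ge\;\alpha\max_{\mathcal M}r_{\tilde\Theta}(\mathcal M)\;\ge\;\alpha r_{opt}.
$$

The three steps use $g(\delta)=\Delta_l$, the success of the solver, and $\tilde\Theta\ge\Theta$, respectively. By the definition of $\Delta_l$, the content $\mathcal M_j$ is good. The solver fails with probability at most $1-\beta$, so a union bound gives (2).

### C. Proof of Theorem 1

Substituting (2) into the last term of (1) gives

$$
\sum_{j=1}^b p_jq_j\le\sum_{f=1}^F\mathbb E\sum_{j\in J_f}p_j+2F\sum_{j=1}^b\frac{p_j}{n_j^2}. \tag{9}
$$

Since $1\le\Delta(j)\le\gamma\sqrt{n_j}+1$, the price satisfies

$$
p_j\le A\,\Delta(j)\qquad\text{and}\qquad p_j\le A+\gamma\Delta_u\sqrt{n_j}.
$$

Apply the second estimate to the last block of $J_f$. Apply the first to its other blocks, whose total length is at most $l_t-1$ by definition. This yields

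$$
\sum_{j\in J_f}p_j\le A(l_t-1)+A+\gamma\Delta_u\sqrt t=Al_t+\gamma\Delta_u\sqrt t, \tag{10}
$$

which also holds if $J_f$ is empty. The $n_j$ are distinct integers greater than $F$, so

$$
2F\sum_{j=1}^b\frac{p_j}{n_j^2}\le2F\int_F^\infty\frac{A+\gamma\Delta_u\sqrt x}{x^2}\,dx=2A+4\gamma\Delta_u\sqrt F. \tag{11}
$$

Finally, the assumption on $\gamma$ and $n_j\ge F+1$ give $n_{j+1}\ge n_j+2\sqrt{n_j}+1=(\sqrt{n_j}+1)^2$. Hence $b\le\sqrt{n_b}\le\sqrt t$. Inserting this and (9)–(11) into (1) proves (3). ∎

### D. Proof of Theorem 2

There is only one good content, so $M_l=\overline M=0$ and $p_j=L\Delta_u+2wM_u$. Comparing $\Theta$ with the zero vector gives $\Delta_l\le r_{opt}\le g(1)$. Thus $\delta\le1$ and $l_t\ge1$, and so $|J_f|\le(l_t-1)/L+1$.

The content $\mathcal M_1$ is optimal for a positive vector, so it is non-empty. Block $1$ therefore always lies in some $J_f$, and for $j=1$ inequality (2) holds without the term $2F/n_1^2$. For $j\ge2$ we use $n_j\ge(j-1)L$. It follows that

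$$
\sum_{j=1}^b q_j\le\sum_{f=1}^F\mathbb E|J_f|+\frac{2F}{L^2}\sum_{k\ge1}\frac1{k^2}\le\frac FL\Big(l_t+L-1+\frac{\pi^2}{3L}\Big).
$$

Substituting into (1) gives (5). ∎

## Appendix B: Comparison with the Original Bounds

*Theorem 1.* The form (4) follows by multiplying out the logarithmic term in [1] and using $M_u+(1-2\beta)D=\overline M$. The constant there is $C=2F^2DK+FM_u-M_l$, where

$$
K=\frac{6F\log(F+1)}{\delta^2\Delta(1)}+1+\frac{\pi^2}{6}+\gamma+\frac{\pi^2/3+4.12\gamma}{\Delta(2)}-\frac1{\Delta(1)} .
$$

The plus sign before the $1$ is missing in [1]. With or without it, $K\ge\gamma>2$, so $C\ge4D+FM_u-M_l$. The right-hand side of (4) minus that of (3) equals

$$
w\gamma FD\log t+\Delta_u\Big(\frac{\pi^2F}{3}-2\Big)+\gamma\Delta_u\big(4.12F-4\sqrt F\big)+w\big(C-4D-FM_u+\overline M\big).
$$

Since $F\ge1$ and $\overline M\ge M_l$, all four terms are non-negative.

*Theorem 2.* The bound printed in [1] is

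$$
Fl_t\Big(\Delta_u+\frac{2wM_u}{L}\Big)+F\Delta_u\Big(\frac{\pi^2}{3}+L\Big)+\frac{2wFM_u}{L}\Big(\frac{\pi^2}{3L}+\frac{3}{2L}-1+\frac{1}{\delta^2}\log\Big(1+\frac{L-1}{F+1}\Big)\Big).
$$

With $\frac{3L}{2}$ in place of $\frac{3}{2L}$, it dominates (5) term by term.

As printed, it cannot hold. Take $F=2$, $S_1=S_2=M=1$, $\theta_1>\theta_2$ and $t=3$. Both files are loaded in the first two periods, so $R(3)\ge w$. The printed bound is affine in $w$, with a slope that tends to $0$ as $L\to\infty$. It therefore fails when first $L$ and then $w$ are taken large enough.

## References

[1] P. Blasco and D. Gündüz, "Content-level selective offloading in heterogeneous networks: Multi-armed bandit optimization and regret bounds," arXiv:1407.6154, 2014.

[2] P. Blasco and D. Gündüz, "Learning-based optimization of cache content in a small cell base station," in *Proc. IEEE ICC*, 2014. arXiv:1402.3247.

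[3] P. Auer, N. Cesa-Bianchi, and P. Fischer, "Finite-time analysis of the multiarmed bandit problem," *Machine Learning*, vol. 47, pp. 235–256, 2002.

[4] W. Chen, Y. Wang, and Y. Yuan, "Combinatorial multi-armed bandit: General framework and applications," in *Proc. ICML*, 2013. Extended version, with Q. Wang, arXiv:1407.8339.

[5] B. Kveton, Z. Wen, A. Ashkan, and Cs. Szepesvári, "Tight regret bounds for stochastic combinatorial semi-bandits," in *Proc. AISTATS*, 2015. arXiv:1410.0949.

[6] J. Komiyama, I. Sato, and H. Nakagawa, "Multi-armed bandit problem with lock-up periods," in *Proc. ACML*, PMLR vol. 29, pp. 100–115, 2013.

[7] P. Joulani, A. György, and Cs. Szepesvári, "Online learning under delayed feedback," in *Proc. ICML*, 2013. arXiv:1306.0686.

[8] R. Agrawal, M. Hegde, and D. Teneketzis, "Multi-armed bandit problems with multiple plays and switching cost," *Stochastics and Stochastics Reports*, vol. 29, pp. 437–459, 1990.

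[9] C. Rouyer, Y. Seldin, and N. Cesa-Bianchi, "An algorithm for stochastic and adversarial bandits with switching costs," in *Proc. ICML*, 2021. arXiv:2102.09864.

[10] Y. Dong and V. Y. F. Tan, "Adversarial combinatorial bandits with switching costs," arXiv:2404.01883, 2024.

[11] J. Kim, M. Vojnović, and M. Oh, "Oracle-efficient combinatorial semi-bandits," arXiv:2510.21431, 2025.

[12] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.
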